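# The Complexity of Age-Optimal Sampling and Routing under Intermittent Links with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atasayar, Li, Arı and Uysal studied joint sampling and routing over routes whose availability is redrawn independently in every epoch. They obtained a compact optimal policy and an iterative algorithm. We determine how far these results extend when the links are independent, fully observed, two-state Markov chains. Delays have finite rational support, and there is no energy constraint. (i) For linear Age of Information (AoI), deciding whether a given route strictly lowers the optimal age is P-complete for memoryless links. It is EXPTIME-complete for identical intermittent links with *any fixed rational correlation in $(0,1)$, however small*. (ii) For the fixed convex penalty $(\Delta-5)^+$ and heterogeneous links, approximating the optimal penalty within a factor $2^{S^c}$ is PSPACE-hard, where $S$ is the input length and $c>0$ is a constant. (iii) With $M$ links having memory, both problems are solvable in time $2^{O(M)}\mathrm{poly}(S)$. For the second problem, this exponent is optimal under the Exponential Time Hypothesis. (iv) For the same convex penalty, policies of the form that is optimal for memoryless links can lose an unbounded factor with only three routes.

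## I. Introduction

### A. Background

The AoI at a monitor is the time since its newest sample was generated. Over a single route with random delay, the optimal sampler waits until the age reaches a threshold [3]. Atasayar et al. [1], [2] let the sender also choose among $N$ routes, some of them intermittent.

In their solution, the action value of a route does not depend on which other routes are available [1, Lemma 4]. Hence the last delay determines one ranking of the routes, and the sender takes the best available one. For linear AoI, at most $\binom N2$ thresholds describe all these rankings. Their algorithm, Bisec-ReaVI, iterates on one number per route.

### B. Motivation

This solution assumes that availability is independent across epochs. Outages caused by weather or satellite visibility, however, can last for many transmissions. The simplest refinement makes each link a two-state Markov (Gilbert–Elliott) chain.

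One might expect the refined problem to remain easy. The links are independent, visible and unaffected by the sender. The only controlled state is the last delay, and any available route may be used after any delay. Moreover, threshold policies are optimal for one Markov channel paired with one reliable channel [4]. We show that the expectation is false.

### C. Related Works and Contributions

The closest age models are [1], [2], [4] and age-dependent server selection [5]. We know of no complexity lower bound for the model of [1].

Explicit Markov decision processes (MDPs) are P-complete [7]. Hardness for larger classes is known when the control affects many components [8] or when links are hidden until visited [9]. Multi-hop routing over Markov links goes back at least to [10]. For fully observed independent links, Akrida et al. [11] proved that optimal travel in a graph is #P-hard when each link remembers at least three steps. Our links remember one step, and no graph restricts the sender.

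- **Universality:** Linear-AoI routing reproduces the value of any discounted MDP exactly, up to an affine map. This holds with always-available routes, inside the model of [1].
- **A Dichotomy at Zero Memory:** Deciding whether a route lowers the linear AoI jumps from P-complete to EXPTIME-complete as soon as the links are positively correlated. The proof cancels the link dynamics by polynomial interpolation, a device familiar from counting complexity [12].
- **Inapproximability:** For a deadline penalty and heterogeneous links, even very coarse approximation is PSPACE-hard. Deriving such gaps from proof systems follows Condon et al. [13].
- **Matching Algorithm:** Our upper bound adapts the ranking and linear-programming method of Boutilier et al. [6] for memoryless action sets.

## II. System Model

### A. Persistent and Intermittent Links

Route $k\in\{1,\dots,N\}$ has its own link, with availability $p_k\in(0,1]$ and memory $\rho_k\in[0,1)$. Between epochs, the link keeps its state with probability $\rho_k$. Otherwise it is *redrawn*, and is then ON with probability $p_k$.

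Links are independent of each other, of the delays and of the actions. They start in their stationary law. A route is *persistent* if $p_k=1$, and at least one route is persistent. The model of [1] has $\rho_k=0$ for all $k$.

Let $M$ count the intermittent links with $\rho_k>0$. Write $L_i$ for the link vector in epoch $i$, with $1$ meaning ON, and $L$ for a stationary copy. Define
$$(Kg)(l)=\mathbb E[g(L_{i+1})\mid L_i=l].$$

### B. Delays and Age Penalties

Epoch $i$ starts at a delivery. The sender observes the last delay $Y_i$ and the vector $L_i$. It chooses an available route $R_i$ and a wait $Z_i\ge0$ of finite mean. The next delay $Y_{i+1}$ is drawn independently from the law $Q_{R_i}$, whose mean is $\mu_{R_i}$. The epoch incurs the penalty
$$q_i=\int_{Y_i}^{Y_i+Z_i+Y_{i+1}}f(t)\,dt .$$
We consider *linear AoI*, $f(\Delta)=\Delta$, and the *deadline penalty*, $f(\Delta)=(\Delta-5)^+$.

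Each $Q_k$ has finitely many positive atoms, and $Y_0$ is an atom of some $Q_k$. All data are rationals in binary, of total length $S$. We impose no energy constraint. The lower bounds carry over to the constrained problem of [1] by taking a large budget.

## III. Problem Formulation

As in [1, Problem 2], the optimal average penalty is
$$\lambda^\star=\inf_\pi\ \limsup_{T\to\infty}\frac{\mathbb E\sum_{i<T}q_i}{\mathbb E\sum_{i<T}(Z_i+Y_{i+1})},$$
where we let $\pi$ range over all causal policies.

A main observation of [1] is that seemingly poor routes can be useful. Our first problem asks to recognize useful routes.

**Problem 1 (Route Usefulness).** Given a network and a route other than its only persistent one, decide whether deleting that route strictly increases $\lambda^\star$.

**Problem 2 ($\Gamma$-Approximation).** Given a network and a rational $\lambda>0$, distinguish $\lambda^\star\le\lambda$ from $\lambda^\star\ge\Gamma\lambda$.

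### A. An Auxiliary Decision Process

A *decision process* has states $1,\dots,n$ and starts in state $1$. Each action $r$ has a home state $s(r)$, its own link, a cost $c_r$, and transition probabilities with $\sum_{s'}P_r(s')\le\gamma<1$. With the remaining probability, the process terminates.

An action can be used only at its home state and only when its link is ON. Every state has a persistent action. The minimum expected total cost is the unique solution of
$$v(s,l)=\min_{r:\ s(r)=s,\ l_r=1}\Big\{c_r+\sum_{s'}P_r(s')\,Kv(s',l)\Big\}.\tag{1}$$
The process is *forward* if $P_r(s')=0$ whenever $s'<s(r)$.

Routes have no home states, so our reductions must enforce them through the delay laws alone.

### B. Potential Functions

For a bounded function $\Phi(y,l)$ and a route $r$, define the drift
$$\nabla\Phi=\mathbb E[\Phi(Y',L')\mid l,r]-\Phi(y,l),$$
where primes denote the next epoch. Drifts telescope. Under any policy, adding $\nabla\Phi$ to the one-epoch cost changes the expected $T$-epoch total by $O(1)$.

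## IV. Main Results

### A. Linear AoI

**Theorem 1.** *For linear AoI:*

1. *With memoryless links, Problem 1 is P-complete. It is P-hard even when all routes are persistent.*
2. *Fix any rationals $p,\rho\in(0,1)$. When every intermittent link has parameters $(p,\rho)$, Problem 1 is EXPTIME-complete.*

*Both lower bounds hold with all delays in $[1/2,4]$.*

By the time hierarchy theorem, part 2 rules out a polynomial-time algorithm unconditionally.

*Proof Sketch.* We encode states as nearby delay values. The mean and variance of each route are tuned so that it is worth using only after its own delay value. This reproduces any decision process. For identical links, $K$ has only $M+1$ distinct eigenvalues, so signed combinations of its powers can undo a time step or flip one link. The link vector then serves as the tape of an alternating machine. See Section VI.

### B. The Deadline Penalty

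**Theorem 2.** *There is $c>0$ such that the following holds for $f(\Delta)=(\Delta-5)^+$, delays in $[1,6]$, link parameters given in the input, and $\Gamma=2^{S^c}$.*

1. *Problem 2 is PSPACE-hard.*
2. *Problem 2 has no $2^{o(M)}\mathrm{poly}(S)$-time algorithm unless 3-SAT on $b$ variables is solvable in time $2^{o(b)}$, contrary to the Exponential Time Hypothesis.*

*Proof Sketch.* Groups of links on separated time scales store the messages of an interactive proof. The sender writes a message by staying in place until the links display it. Rare long delays make the sender miss the deadline if it departs from the protocol. See Section VI.

A *ranking policy* assigns an order of the routes to each value of the last delay, and uses the first available route in that order. Its waiting rule is arbitrary. Without an energy constraint, the optimal policies of [1] have this form.

**Theorem 3.** *For $f(\Delta)=(\Delta-5)^+$ and every rational $x\in(0,1/10]$, there is a network with two persistent routes and one intermittent route in which $\lambda^\star\le168x^4$, while every ranking policy has average penalty at least $x^3/144$.*

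The proof is in Section VII.

**Remark 1 (Scope).** Theorem 1 concerns exact optimization. The age differences in its reduction can be doubly exponentially small, so it does not exclude approximation schemes for linear AoI. Theorem 2 excludes multiplicative approximation, but its instances use exponentially small probabilities and exponentially long bursts.

## V. Exact Solutions

**Lemma 1.** *Let $f(\Delta)=(\Delta-d)^+$ with a fixed rational $d\ge0$. Problem 1, and the comparison of $\lambda^\star$ with a given rational, can be solved in time $2^{O(M)}\mathrm{poly}(S)$.*

*Proof.* For $\lambda\ge0$, let
$$g_\lambda(y,r)=\min_{z\ge0}\mathbb E[q-\lambda(z+Y')].$$
For $\lambda>0$, the minimizer is $z=(\beta-y)^+$, where $\mathbb E(\beta+Y'-d)^+=\lambda$. Thus $g_\lambda$ is continuous, strictly decreasing and piecewise quadratic in $\lambda$, with rational coefficients of polynomial length.

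Consider the MDP with costs $g_\lambda$ whose state is $(y,u)$, where $u$ lists the $M$ links with memory. Its actions are rankings of the routes. Every state can reach every other in two steps. Its optimal average cost $h(\lambda)$ is therefore independent of the initial state and is attained by a stationary deterministic policy. It equals the largest $h$ for which some $V$ satisfies
$$h+V(y,u)\le\sum_r\Pr(r\text{ is chosen}\mid\text{ranking},u)\,\big[g_\lambda(y,r)+\mathbb E[V(Y',u')\mid r,u]\big]$$
for all states and rankings [14, Chs. 8–9].

At each state, the most violated constraint is found by sorting the brackets. The choice probabilities are explicit products. The ellipsoid method [15] thus computes $h(\lambda)$ in the stated time.

If $h(\lambda)\ge0$, the potential $V$ gives $\lambda^\star\ge\lambda$. If $h(\lambda)\le0$, the optimal stationary policy gives $\lambda^\star\le\lambda$. Also, $h$ is the minimum of finitely many stationary averages of $g_\lambda$, so it is continuous and strictly decreasing. Hence $\lambda^\star$ is its unique root.

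The weights in these averages are rationals of length $2^{O(M)}\mathrm{poly}(S)$. So $\lambda^\star$ is a root of a nonconstant polynomial of degree at most two with coefficients of that length. Two distinct numbers of this kind differ by at least $2^{-2^{O(M)}\mathrm{poly}(S)}$. Bisection, with and without the given route, therefore solves Problem 1. ∎

## VI. Proof of the Lower Bounds

Each lower bound combines an embedding of decision processes into networks with a hard family of decision processes.

**Lemma 2 (Exact embedding).** *Consider a decision process whose links have parameters $(p_r,\rho_r^2)$, with $\rho_r$ rational. One can construct in polynomial time a network with delays in $[1/2,4]$, and rationals $\lambda_0$ and $A>0$, such that under linear AoI*
$$\lambda^\star=\lambda_0+A\,\mathbb E\,v(1,L).$$
*The network has one route with link $(p_r,\rho_r)$ for each action $r$, and $n+2$ further persistent routes. The identity survives, with the same constants, if an action and its route are deleted and every state keeps a persistent action.*

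*Proof.* See Appendix A.

**Lemma 3.** *Fix rationals $p,\rho\in(0,1)$. For decision processes whose intermittent links all have parameters $(p,\rho)$, it is EXPTIME-hard to decide whether deleting a given persistent action increases $\mathbb E\,v(1,L)$. With no intermittent links, this is P-hard. In both cases, every state keeps a persistent action after the deletion.*

*Proof.* See Appendix B.

*Proof of Theorem 1.* Lemma 1 gives membership. For hardness, apply Lemma 3 with parameters $(p,\rho^2)$, and then Lemma 2. In the persistent case, each action has $O(1)$ successors and all numbers have $O(\log n)$ bits, so the reduction runs in logarithmic space. ∎

**Lemma 4 (Multiplicative embedding).** *Consider a forward decision process with nonnegative costs. One can construct in polynomial time a network with the same intermittent links and delays in $[1,6]$, and a rational $B>0$, such that under the deadline penalty*
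$$\frac B6\big(1+\min_l v(1,l)\big)\le\lambda^\star\le96B\big(1+\max_l v(1,l)\big).$$

*Proof.* See Appendix C.

**Lemma 5.** *From a sufficiently long quantified Boolean formula $\psi$, one can construct in polynomial time a forward decision process with nonnegative costs such that, for every $l$:*

- *if $\psi$ is true, then $v(1,l)\le t$, for a computed integer $t\le\mathrm{poly}(|\psi|)$;*
- *if $\psi$ is false, then $v(1,l)\ge2^{|\psi|}/8$.*

*If $\psi$ asserts that a 3-CNF on $b$ variables is satisfiable, then $2b$ intermittent links suffice.*

*Proof.* See Appendix D.

*Proof of Theorem 2.* Lemmas 4 and 5 give $\lambda^\star\le96B(1+t)$ if $\psi$ is true, and $\lambda^\star\ge B2^{|\psi|}/48$ otherwise. Since $S\le\mathrm{poly}(|\psi|)$, the ratio exceeds $2^{S^c}$ for a fixed $c>0$ and all long formulas. The 3-CNF case has $M=2b$, which gives part 2. ∎

## VII. A Three-Route Example

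We prove Theorem 3 with the following network.

| Route | Link | Delay |
|---|---|---|
| 1 | persistent | $6$ with probability $x^3$, otherwise $2$ |
| 2 | persistent | $4$ with probability $x$, otherwise $1$ |
| 3 | intermittent | $6$ with probability $x^3$, otherwise $1$ |

Link 3 turns OFF with probability $x^3$ and ON with probability $x^2$. Thus $p_3=1/(1+x)$ and $\rho_3=1-x^2-x^3$.

### A. A Good Policy

Never wait. When the link is OFF, use route 1. When it is ON, use route 2 if $y=1$ and route 3 otherwise.

After the first epoch, $\Pr(\mathrm{OFF})\le x$ and $\Pr(y\ne1)\le2x$. So delay $6$ has probability at most $3x^4$. The state $(4,\mathrm{OFF})$ has probability at most $x^4$.

A penalty arises only in that state or in an epoch that starts or ends with delay $6$, and it is at most $24$. Epochs last at least one time unit, so $\lambda^\star\le24\cdot7x^4=168x^4$.

### B. Ranking Policies

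Fix a ranking policy. Let $\nu$ be the limiting state frequencies of the chain $(Y_i,L_i)$, and let $a$ be the lower limit of the mean penalty per epoch. Every epoch has expected penalty at least $2x^3$, unless route 2 is used at $y=1$.

The link is ON with frequency at least $0.9$. Hence $a\ge x^3/2$, unless $\nu(1,\mathrm{ON})>1/2$ and route 2 is ranked first at $y=1$. In that case, route 2 is also used at $(1,\mathrm{OFF})$, and the flow from $(1,\mathrm{ON})$ into $(1,\mathrm{OFF})$ is at least $x^3/3$.

- **Case 1: route 1 is used at $(4,\mathrm{OFF})$.** The state $(1,\mathrm{OFF})$ is left with probability at most $2x$. So $\nu(1,\mathrm{OFF})\ge x^2/6$ and $\nu(4,\mathrm{OFF})\ge x^3/12$. The penalty at $(4,\mathrm{OFF})$ is at least $1/2$.
- **Case 2: route 2 is used at $(4,\mathrm{OFF})$.** The set $\{(1,\mathrm{OFF}),(4,\mathrm{OFF})\}$ is left with probability $x^2$, so its frequency is at least $x/3$. Then $\nu(4,\mathrm{OFF})\ge x^2/6$, and the expected penalty there is at least $9x/2$.

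In all cases, $a\ge x^3/24$. Finally, the age is always at least $1$, and $f\ge1$ from age $6$ on. Therefore
$$Z_i+Y_{i+1}\le5+q_i.\tag{2}$$
So a mean penalty of at least $a_0\le1$ per epoch implies a time average of at least $a_0/6$. This gives $x^3/144$. ∎

## VIII. Conclusion

Independence across epochs is what makes the exact solution of [1] tractable. For linear AoI, any fixed positive link memory raises route usefulness from P-complete to EXPTIME-complete. For a deadline penalty with long bursts, route rankings can lose an unbounded factor, and approximation is PSPACE-hard. The approximability of linear AoI under Markov links is not settled here.

## Appendix A: Proof of Lemma 2

**Step 1: Balancing the process.** Scale the costs so that $|c_r|\le1$. Put $\theta=\min\{1/20,(1-\gamma)/2\}$, so that $(1-\theta)^2\ge\gamma$. Define nodes $x$ with positions $a_x$, numbers $b_x$ and transitions $\tilde P$ as follows.

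| Node | $a_x$ | $b_x$ | Transition |
|---|---|---|---|
| state $s$ | $s$ | $s$ | action $r$ goes to entry $s'$ with probability $P_r(s')/(1-\theta)^2$, otherwise to idle |
| entry $s$ | $-(1-\theta)s$ | $0$ | to state $s$ |
| idle | $0$ | $0$ | to idle |
| root | $n+1$ | $n+1$ | to entry $1$ |

Each new node has one persistent action of cost zero. Every action $r$ with home $x$ satisfies
$$a_x=b_x-(1-\theta)\sum_{x'}\tilde P_r(x')b_{x'}.\tag{3}$$

Let $K$ be the link operator for the parameters $(p_r,\rho_r)$. Let $w(x,l)$ and $\hat w(r,l)$ be the optimal state and action values of the new process, with discount factor $1-\theta$. Both are at most $1/\theta$ in absolute value.

Two new steps reproduce one step of (1), whose link operator is $K^2$. Hence
$$\bar w:=\mathbb E\,w(\mathrm{root},L)=(1-\theta)^2\,\mathbb E\,v(1,L).$$

**Step 2: The delay laws.** Set
$$e=\frac\theta{100},\quad \varepsilon=\frac e{n+1},\quad \kappa=\frac{\theta\varepsilon^2}{24},\quad \mu_0=1+2\theta,\quad \lambda_0=\mu_0+\frac{2+17\theta}{4\mu_0}.$$
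Then $\lambda_0-\mu_0\in[1/2,2/3]$.

Node $x$ is represented by the delay $y_x=1+\varepsilon a_x$. The delays $2,3,4$ also represent the root. Write $x(y)$ for the node that $y$ represents. Define
$$\ell_x(y)=(\mu_0-\varepsilon a_x)y+\varepsilon a_x+\tfrac12\varepsilon^2a_x^2=\mu_0y-\tfrac12(y-1)^2+\tfrac12(y-y_x)^2,$$
and let $\varphi=\min_x\ell_x$. The positions are at least $1/2$ apart, and the root has the largest. So every delay value $y$ satisfies
$$\varphi(y)=\ell_{x(y)}(y),\qquad \ell_x(y)-\varphi(y)\ge\varepsilon^2/8\quad\text{for }x\ne x(y).\tag{4}$$

The route of an action $r$ with home $x$ has delay $y_{x'}$ with probability $(1-\theta)\tilde P_r(x')$. With probability $\theta$, it has a delay $W\in\{2,3,4\}$. We choose the law of $W$ so that
$$\mu_r=\mu_0-\varepsilon a_x,\qquad \mathbb E\big[\tfrac12Y'^2+\varphi(Y')\big]=\lambda_0\mu_r+\varepsilon a_x+\tfrac12\varepsilon^2a_x^2+\kappa c_r.\tag{5}$$

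Such a law exists. The first equation determines $m_1=\mathbb EW$, and gives $\theta|m_1-3|\le2e$. Since $\varphi$ is affine on $[2,4]$, we have $\mathbb E\varphi(W)=\varphi(m_1)$. The second equation therefore determines $m_2=\mathbb EW^2$.

On $[1-e,4]$ we have $|\varphi(y)-\mu_0y|\le3e+e^2/2$. Thus (5) gives
$$\Big|\tfrac12\mathbb EY'^2-\tfrac{2+17\theta}4\Big|\le\tfrac e2+3e+e^2+\kappa\le4e.$$
Since $|y_{x'}^2-1|\le3e$, it follows that $\theta|m_2-9.5|\le11e$. The probabilities of $W=2,3,4$ are
$$\tfrac12(m_2-7m_1+12),\qquad 6m_1-m_2-8,\qquad \tfrac12(m_2-5m_1+6).$$
They differ from $\frac14,\frac12,\frac14$ by at most $0.125$, $0.23$ and $0.105$, so they are positive.

**Step 3: Verification.** Put
$$\bar\mu=\mu_0-\theta e,\qquad \nu=\theta\bar w/\bar\mu\in[-1,1],\qquad \lambda_1=\lambda_0+\kappa\nu.$$
By (3), $\mu_r=\bar\mu+\varepsilon(\mathbb E\,b_{x(Y')}-b_x)$. Use the potential
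$$\Phi(y,l)=\varphi(y)+\kappa w(x(y),l)+\kappa\nu\varepsilon b_{x(y)}.$$
For linear AoI, $q=y(z+Y')+(z+Y')^2/2$. By (5), using route $r$ with home $x$ and wait $z$ gives
$$\begin{aligned}\mathbb E[q-\lambda_1(z+Y')]+\nabla\Phi={}&z\,(y+\mu_r-\lambda_1+z/2)\\&+\ell_x(y)-\varphi(y)+\kappa[\hat w(r,l)-w(x(y),l)]+\kappa\nu\varepsilon(b_x-b_{x(y)})\\&+\kappa\theta\,[Kw(\mathrm{root},l)-\bar w].\end{aligned}$$

- The first line is nonnegative, because $y+\mu_r-\lambda_1\ge1/3-2e-\kappa>0$.
- If $x\ne x(y)$, the second line is at least $\varepsilon^2/8-3\kappa/\theta=0$, by (4). If $x=x(y)$, it is nonnegative, and it vanishes for an optimal available action.
- The third line has mean zero under every policy, because the links are stationary.

Every policy therefore has average age at least $\lambda_1$. Using optimal actions with zero wait attains $\lambda_1$. This proves the identity with $A=\kappa\theta(1-\theta)^2/\bar\mu$, up to the initial scaling.

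The delay laws do not depend on $w$. The same verification therefore applies after an action is deleted. ∎

## Appendix B: Proof of Lemma 3

**Step 1: Gates.** A *signal* is a function $X:\{0,1\}^M\to\mathbb R$. Consider finitely many signals, each defined by one of the equations
$$X=1,\qquad X=l_k,\qquad X=\sum_j\alpha_jKX_j\ \ \Big(\sum_j|\alpha_j|\le\tfrac12\Big),\qquad X=\tfrac12(KX_j)^+.$$
Each link $k$ has one gate of the second type. Cyclic references are allowed. The system is a contraction in the sup norm, so it has a unique solution.

Give each signal two states, $(X,+)$ and $(X,-)$. Actions are persistent and free unless stated otherwise.

- For $X=1$, both states terminate, and $(X,+)$ pays $1$.
- For $X=l_k$, both states terminate. The state $(X,-)$ has an extra terminating action of cost $-1$ that uses link $k$.
- For a linear gate, $(X,\pm)$ moves to $(X_j,\pm\operatorname{sgn}\alpha_j)$ with probability $|\alpha_j|$.
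- For a gate of the last type, $(X,+)$ moves to $(X_j,+)$ with probability $1/2$. The state $(X,-)$ chooses one of $(X_j,+)$ and $(X_j,-)$, and moves there with probability $1/2$.

By (1), the differences $v((X,+),\cdot)-v((X,-),\cdot)$ satisfy the gate equations. They therefore equal the signals.

**Step 2: Cancelling the link dynamics.** Let $E_k$ average coordinate $k$ under the Bernoulli$(p)$ law. The $E_k$ are commuting projections, and
$$K=\prod_k\big(\rho I+(1-\rho)E_k\big).$$
Define $G=\sum_k(E_k-I)$. On a joint eigenspace where exactly $j$ of the $E_k$ vanish, $K$ acts as $\rho^j$ and $G$ acts as $-j$.

The numbers $\rho^0,\dots,\rho^M$ are distinct and nonzero. By interpolation, each of $I$, $K^{-1}$ and $G$ is a rational combination of $K,\dots,K^{M+1}$. The coefficients are computable in polynomial time.

A chain of linear gates produces $2^{-i}K^iX$ for $i\le M$. One more linear gate combines such chains, after its coefficients are scaled to have absolute sum at most $1/2$. This yields a known positive multiple of $K^{-1}X$, of $GX$, or of any linear combination of signals. Feeding the multiple of $K^{-1}X$ to a gate of the last type yields a positive multiple of $X^+$.

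Positive parts and linear combinations give $\max$ and $\min$. All these operations are positively homogeneous, and known factors can be compensated in the next linear combination. Hence polynomially many gates compute a positive multiple of any constant-size expression in linear combinations, $\max$, $\min$ and $G$.

**Step 3: Simulation.** Every language in EXPTIME is decided by an alternating polynomial-space machine that halts on all branches [16]. Store its tape in $M$ bits, and store its control state and head position in a line number.

This gives a program of polynomial length. Each line accepts, rejects, branches existentially or universally, tests one bit, or flips one bit. The first lines initialize all the bits. So the outcome from line $1$ does not depend on the initial bit vector $l$.

For bit $k$, define the masks
$$m_1X=\min\{X^+,l_k\},\qquad m_0X=\min\{X^+,1-l_k\}.$$
For a line $a$ with successors $a'$ and $a''$, let $X_a$ be a positive multiple of the following expression.

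| Line $a$ | Expression |
|---|---|
| accept; reject | $1$; $0$ |
| existential; universal | $\max\{X_{a'},X_{a''}\}$; $\min\{X_{a'},X_{a''}\}$ |
| if bit $k$ is $1$ go to $a'$, else to $a''$ | $m_1X_{a'}+m_0X_{a''}$ |
| flip bit $k$ and go to $a'$ | $m_1Gm_0X_{a'}+m_0Gm_1X_{a'}$ |

To check the last row, let $l^k$ be $l$ with bit $k$ flipped, and suppose $l_k=1$. The second summand vanishes at $l$. The function $m_0X_{a'}$ vanishes wherever bit $k$ is $1$, so
$$(Gm_0X_{a'})(l)=(1-p)\,(m_0X_{a'})(l^k).$$
Thus $X_a(l)>0$ exactly when $X_{a'}(l^k)>0$. The case $l_k=0$ is symmetric.

Now use induction from the leaves of the computation tree. For every configuration $(a,l)$ reachable from line $1$, we get $X_a(l)>0$ exactly when that configuration is accepting. So $X_1>0$ everywhere if the machine accepts, and $X_1\le0$ everywhere otherwise.

Add a start state with two free persistent actions. They move with probability $1/2$ to $(X_1,+)$ and $(X_1,-)$, respectively. Deleting the second action increases the expected value by $\frac12\mathbb E(KX_1)^+(L)$. This is positive exactly when the machine accepts.

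For $M=0$, the same construction evaluates a monotone Boolean circuit, which is P-complete [17]. ∎

## Appendix C: Proof of Lemma 4

Put $u=v+1$. It solves (1) with the costs $\hat c_r=c_r+1-\sum_{s'}P_r(s')$. With $U=2+\max_rc_r/(1-\gamma)$, we have $1\le u\le U$ and $1-\gamma\le\hat c_r\le U$. Set
$$\xi=\frac{1-\gamma}U,\qquad \kappa=\frac{\xi}{64n^4U^{2n+1}},\qquad \zeta=4n^2\kappa U^{n+1},\qquad B=\xi\kappa U.$$
Then $\zeta\le\xi/16$ and $B=4\zeta^2$.

**The network.** Let $y_s=1+s/n$ for $0\le s\le n$. Call $5-y_s\in[3,4]$ a *guard delay*, and call delay $6$ a *failure*. Each route has delay $y_0=1$, except with the probabilities below.

| Route | Delay and its probability |
|---|---|
| action $r$ with home $s$, on the link of $r$ | $5-y_s$: $\zeta$; $\quad6$: $\kappa U^s\hat c_r$; $\quad y_{s'}$: $P_r(s')U^{s-s'}$ |
| rest, persistent, with home $0$ | $4$: $\zeta$; $\quad y_1$: $\xi$ |
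| recovery, persistent | $6$: $\zeta$ |

The process is forward, so the probabilities in the first row sum to at most $2\zeta+\gamma\le1$.

**Lower bound.** Let $\Phi(y_s,l)=\kappa U^su(s,l)$ for $s\ge1$, and let $\Phi=0$ at all other delays. Let $a=B\min_lu(1,l)$. Both $\Phi$ and $a$ are at most $\zeta/(4n^2)$. We show that $\mathbb Eq+\nabla\Phi\ge a$ for every available route and every wait.

- **Case 1: recovery is used.** A failure costs at least $2$. So $\mathbb Eq\ge2\zeta\ge\Phi+a$.
- **Case 2: a route with home $s$ is used at $y>y_s$.** Its guard delay takes the age to at least $5+1/n$. So $\mathbb Eq\ge\zeta/(2n^2)\ge\Phi+a$.
- **Case 3: rest is used at $y_0$.** Then $\nabla\Phi\ge\xi\kappa U\min_lu(1,l)=a$.
- **Case 4: an action $r$ with home $s\ge1$ is used at $y_t$ with $t\le s$.** By (1),
$$\mathbb E[q+\Phi(Y',L')]\ge\kappa U^s\Big(2\hat c_r+\sum_{s'}P_r(s')Ku(s',l)\Big)\ge\kappa U^s\hat c_r+\kappa U^su(s,l).$$
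The first term on the right is at least $BU\ge a$. The second is at least $\Phi(y_t,l)$, because $1\le u\le U$.

The mean penalty per epoch is thus at least $a$. By (2), $\lambda^\star\ge a/6$.

**Upper bound.** Never wait. Use rest at $y_0$, an optimal action at $y_s$ for $s\ge1$, and recovery after a guard delay or a failure. Only epochs that start or end with a failure have a penalty, and each costs at most $24$.

Let $\Psi=2\zeta$ at guard delays and failures, and $\Psi=\Phi$ elsewhere. Then $\Pr(\text{failure})+\nabla\Psi$ is at most:

- $\zeta+2\zeta^2-2\zeta\le0$ under recovery;
- $4\zeta^2$ under an optimal action;
- $B\max_lu(1,l)+2\zeta^2$ under rest.

Failures therefore have frequency at most $2B\max_lu(1,l)$. Epochs last at least one time unit, so $\lambda^\star\le96B\max_lu(1,l)$. ∎

## Appendix D: Proof of Lemma 5

**Step 1: A game with a gap.** Put $D=2^{|\psi|}$ and $\delta=D^{-2}$. The protocol of [18], [19] for $\psi$ has public coins and perfect completeness. Its number of rounds depends only on $\psi$. Its error over a finite field $\mathbb F$ is at most $\mathrm{poly}(|\psi|)/|\mathbb F|$.

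Choose a field whose elements have sufficiently large polynomial length. Add a final prover message that lists the gate values of the verifier's test, so that the test becomes a CNF. Pad all messages to a common length $b$.

The result is a game with $J$ rounds and a CNF $\chi$ with $m$ clauses. Each round produces a string in $\{0,1\}^b$, chosen either by the prover or uniformly at random. Let $W(\text{prefix})$ be the prover's maximum probability of satisfying $\chi$ from that prefix. Then $W(\emptyset)=1$ if $\psi$ is true, and $W(\emptyset)<\delta^J$ otherwise. For 3-SAT, a single prover round already has these properties.

Include in $\chi$ the clause $x\vee\neg x$ for every variable $x$. For long formulas, $D\ge56bJm$.

**Step 2: The links.** Block $j$ has $2b$ links, one for each literal of round $j$. Each has availability $p=\delta/(2\cdot4^b)$.

A block *shows* a string if exactly the $b$ links of its true literals are ON. Each string is shown with stationary probability $\sigma=p^b(1-p)^b$. A block is *overfull* if more than $b$ links are ON. This has stationary probability at most $4^bp^{b+1}\le\delta\sigma$.

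Let $\tau_j=\sigma$ in prover rounds and $\tau_j=2^b\sigma$ in random rounds. Then $2b\tau_j\le\delta$. Define, for decreasing $j$,
$$c_{J+1}=1,\qquad \eta_j=\frac{\delta c_{j+1}}{4b},\qquad c_j=\eta_j\tau_j.$$
The links of block $j$ have memory $1-\eta_j$. All these numbers have polynomial length. Since $\eta_{j-1}\le\eta_j/2$, in any one step
$$\Pr(\text{some link in a block before }j\text{ is redrawn})\le\delta c_j.\tag{6}$$

**Step 3: The process.** Stage $j\le J$ has two states, whose actions are persistent and cost $c_j$.

- The *mixing state* has one action. It moves to the selection state with probability $c_j$, and otherwise stays.
- At the *selection state*, the controller may stay or advance to stage $j+1$.

Stage $J+1$ is a test. It moves to a uniformly random clause, and then to a literal of that clause chosen by the controller. Each of these two persistent moves costs $1$. Each literal has a single state with two terminating actions. One uses the literal's link and costs $1$. The other is persistent and costs $mD$.

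Finally, multiply all transition probabilities by $\gamma=1-\delta c_1$. This adds an independent chance of *early termination* in each step. The process is forward.

**Step 4: True formulas.** Ignore early termination, which only lowers the cost. In a prover round, advance when the block shows the winning prover's message. In a random round, advance when it shows any string. Record the strings shown. Since $W(\emptyset)=1$, they satisfy $\chi$. In the test, choose a literal that is true in the record.

Redrawing every link of block $j$ takes at most $2b/\eta_j$ steps in expectation, and leaves a fresh stationary configuration. So the expected number of stays at the selection state is at most $2b/(\eta_j\tau_j)=2b/c_j$. Stage $j$ therefore costs at most $2b+2$ in expectation.

Apply (6), and allow a further $\delta$ for each advancing step. A recorded block is then redrawn before the final action with probability at most $\delta((2b+3)J+2)\le7bJ\delta$. Hence
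$$v(1,l)\le(2b+2)J+3+7bJ\delta\cdot mD\le8bJ=:t.$$

**Step 5: False formulas.** Suppose that some strategy has expected cost $C\le D/8$.

Call a prefix of $j$ strings *dead* if $W<\delta^{J-j}$. The empty prefix is dead, and a dead full transcript falsifies $\chi$. A prover message keeps a dead prefix dead. By Markov's inequality, so do all but a $\delta$ fraction of random messages.

Let $\omega_j$ be the configuration of block $j$ on entry to stage $j+1$. If $\omega_1,\dots,\omega_{j-1}$ show a dead prefix, let $\Lambda_j$ consist of the overfull configurations and those that show an extension that is not dead. Otherwise, let $\Lambda_j$ be empty. The set $\Lambda_j$ is fixed on entry to stage $j$, and its stationary probability is at most $2\delta\tau_j$.

We bound three events.

1. *During some stage $j\le J$, an earlier block is redrawn or early termination occurs.* By (6), this has probability at most $2\delta C$.
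2. *Some selection state $j$ is occupied for more than $D/c_j$ steps.* The cost then exceeds $D$, so this has probability at most $C/D$.
3. *For some $j$, block $j$ lies in $\Lambda_j$ within $D/c_j$ steps of entering its selection state.*

For the third event, the mixing state is occupied for a geometric time with parameter $c_j$. A given link avoids being redrawn during that time with probability at most $c_j/\eta_j=\tau_j$. So all $2b$ links are redrawn, except with probability at most $\delta$.

Conditioned on this, the block is stationary from then on. To visit $\Lambda_j$, it must start there or arrive at a step with a redraw. Its configuration after a step is stationary even conditioned on which links were redrawn. The probability for a given $j$ is therefore at most
$$\delta+2\delta\tau_j\big(1+2b\eta_jD/c_j\big)\le7b/D.$$

Together, the three events have probability at most $2\delta C+C/D+7bJ/D\le1/2$. If none occurs, the test is reached with blocks $\omega_1,\dots,\omega_J$, and $\omega_j\notin\Lambda_j$ for every $j$.

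If all the blocks show strings, the transcript is dead. Otherwise, the first block that shows no string is not overfull, so both links of some variable are OFF. In either case, some clause has all its links OFF.

The test picks this clause with probability $1/m$. By (6), its two moves pass without a redraw or early termination with probability at least $(1-2\delta)^2\ge1/2$. The controller must then pay $mD$. Thus
$$C\ge\frac12\cdot\frac1{2m}\cdot mD=\frac D4,$$
which contradicts $C\le D/8$. Hence $v(1,l)\ge D/8$ for every $l$. ∎
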